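\documentclass{article}
\usepackage{fullpage,times}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\algo}{\mathscr{A}}
\newcommand{\sn}{\mathfrak{s}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pP}{\mathbb{P}}
\newcommand{\dE}{{\rm dim}_{\rm E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Meas}{\mathsf{Measure}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\title{How Many Comparisons Does RLHF Need?\\ Near-Optimal Reductions to Standard RL via Rollback}
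\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Preference-based reinforcement learning can be solved by running a reward-based algorithm on labels inferred from comparisons. Suppose the algorithm needs $C$ episodes and tolerates label errors of size $g$. The reduction of Wang, Liu and Jin (2023) then uses $C$ episodes and $\tO(d^2/(\alpha^2g^2))$ comparisons, where $d$ is the eluder dimension of the reward class and $\alpha$ is the minimum slope of the link function. We give a new reduction under the same assumptions. (1) With $(1+\eta)C$ episodes, it replaces $d^2$ by $\sn L/\eta$, where $\sn$ is the star number and $L$ is the metric entropy of the class. At any given scale both are $\tO(d)$, and both can be exponentially smaller. (2) For convex classes it replaces $d^2$ by $d$, with no extra episodes. We prove that both bounds are optimal in the worst case up to logarithmic factors, including the joint dependence on $\sn$, $L$ and $\eta$. The lower bounds hold for all learners. In particular, there are problems on which $0.1\%$ more episodes reduce the necessary number of comparisons from linear to polylogarithmic in $C$.
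\end{abstract}

\section{Introduction}

In reinforcement learning from human feedback (RLHF), an agent never sees a reward. It executes policies and asks an evaluator which of two outcomes is better \citep{christiano}. There are thus two costs: the number of episodes, or \emph{sample complexity}, and the number of comparisons, or \emph{query complexity}. The second is paid in human labor.

\citet{wang} showed that these costs can be separated. Their Preference-to-Reward (P2R) interface supplies approximate rewards to an ordinary RL algorithm, and consults the evaluator only when its confidence set does not determine the reward. Their main guarantee (Theorem~4 there) applies to any algorithm that needs $C$ episodes and tolerates reward errors of size $g$. It gives
\begin{equation}\label{eq:p2r}
C\ \text{ episodes}\qquad\text{and}\qquad \tO\Big(\frac{d^2}{\alpha^2g^2}\Big)\ \text{ comparisons},
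\end{equation}
where $d$ is the eluder dimension of the reward class and $\alpha$ bounds the slope of the link function from below.

The eluder dimension enters because P2R certifies each label before the next episode begins. This can be expensive even for simple classes. If the reward is an unknown threshold function of a known score and scores arrive in increasing order, every new score may need its own comparisons. Had the scores arrived together, binary search would suffice. However, an RL algorithm does not produce its later episodes until it has labels for the earlier ones. This leads to our question:
\begin{center}
\textbf{How many comparisons are needed if we may use slightly more episodes than reward-based RL?}
\end{center}

We answer it with an interface that guesses labels, checks the guesses in batches, and rolls the RL algorithm back when a guess is wrong.
\begin{itemize}
\item For an arbitrary reward class and $\eta\in(0,1]$, the interface uses $(1+\eta)C$ episodes and $\tO(\sn L/(\eta\alpha^2g^2))$ comparisons (Theorem~\ref{thm:main}(a)). Here $\sn$ is the star number and $L$ is the log-covering number. The eluder dimension does not appear. For an unknown monotone utility of a score with $B$ values, the dependence on $B$ falls from $B^2$ to $\tO(\log B)$.
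\item For a convex class, such as tabular or linear rewards, it uses $C$ episodes and $\tO(d/(\alpha^2g^2))$ comparisons (Theorem~\ref{thm:main}(b)).
\item The product $\sn L/\eta$ is necessary for every learner, whether or not it is a reduction (Theorem~\ref{thm:tradeoff}). Without convexity, $d^2$ in \eqref{eq:p2r} cannot be replaced by a smaller power of $d$, even with unlimited episodes (Theorem~\ref{thm:product}). A general improvement of \eqref{eq:p2r} therefore has to change the complexity measure.
\end{itemize}

The main difficulty is that the checks are noisy. If the decision to keep an episode depends on later episodes, the retained episodes are a biased sample, and the guarantee of the RL algorithm no longer applies. We use random thresholds so that, with high probability, the batch check affects only which comparisons are paid for and has no effect on what the RL algorithm sees.

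\subsection{Related work}

\textbf{Theory of preference-based RL.}
The regret bounds of \citet{pacchiano} and \citet{chen} use a comparison in every round. \citet{xu} give tabular algorithms with different balances of steps and comparisons, and \citet{wu} trade regret against queries. For $D$-dimensional linear rewards, \citet{zhan} use $\tO(D^2/(\alpha^2\epsilon^2))$ comparisons given a reward-free exploration oracle. \citet{schlag} use $\tO(D^3/(\alpha\epsilon^2))$ comparisons under the logistic link, with a call to a PAC RL oracle for each; they also select queries from batches by experimental design. For bandits, \citet{benyahmed} remove $\alpha$ from the leading regret term using a local eluder dimension. We do not improve the dependence on $\alpha$. To our knowledge, \eqref{eq:p2r} is the best previous bound for a black-box reduction that allows general reward classes and preserves sample complexity.

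\textbf{Active learning.}
The star number governs active classification \citep{hannekeyang}. \citet{foster} introduced its real-valued version, and showed that star-type conditions govern contextual bandits with i.i.d.\ contexts while eluder-type conditions govern adversarial contexts. Eluder dimensions also appear in the query bounds of \citet{kong} and \citet{sekhari}. Relations between these dimensions are studied by \citet{li} and \citet{hanneke}. Our inputs are chosen adaptively, yet rollback lets us pay for the star number.

\textbf{Techniques we borrow.}
Speculation with rollback is a standard idea in distributed computing \citep{jefferson}. We use halving \citep{littlestone}, the testing of a majority vote by label queries \citep{hegedus}, disagreement regions \citep{cohn}, and Levin's multi-scale sampling strategy \citep[see][]{goldreich}. Charging near-threshold rounds to updates comes from differential privacy \citep{hardt,cohen}, and shielding estimates from adaptive queries recalls the reusable holdout \citep{dwork}. For convex classes we use affine estimation of linear functionals \citep{donoho} and randomized multilevel debiasing \citep{rhee}. We prove the versions that we need.

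\section{Preliminaries}

We consider episodic MDPs with horizon $H$ and unknown transitions. Each episode produces \emph{items} from a set $\cX$. With trajectory preferences there is one item, the trajectory. With $(s,a)$ preferences there are $H$ items, the state-action pairs. The value of a policy is the expected total reward of its items. A policy is $\epsilon$-optimal if its value is within $\epsilon$ of the best.

\subsection{Utility-based preferences}

A comparison of items $x,x'$ returns an independent draw from ${\rm Ber}(\sigma(r^\star(x)-r^\star(x')))$. Only items from executed episodes may be compared. We keep the assumptions of \citet{wang}.

\begin{assumption}\label{asp:real}
The reward $r^\star$ belongs to a known class $\cR$ of functions $\cX\to[0,H]$.
\end{assumption}
\begin{assumption}\label{asp:link}
The link $\sigma$ is known, $\sigma(0)=1/2$, and $\sigma'\ge\alpha>0$ on $[-H,H]$.
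\end{assumption}

As in P2R, one preliminary episode supplies a reference item $x_0$. We condition on it and, as in \eqref{eq:p2r}, do not count it. Define
\[
\cF=\{r-r(x_0):r\in\cR\},\qquad f^\star=r^\star-r^\star(x_0).
\]
The rewards $f^\star$ and $r^\star$ have the same $\epsilon$-optimal policies. The class $\cF$ is convex if $\cR$ is. It is contained in $\overline\cR=\{r+c:r\in\cR,\,c\in[-H,0]\}$, whose eluder dimension at scale $g/2$ is the $d$ in \eqref{eq:p2r}.

A reward-based algorithm receives a label for each item at the end of each episode. Call a labeling rule \emph{$g$-admissible} if it has three properties. Each label of $x$ is within $g$ of $f^\star(x)$. A repeated item receives its earlier label. The labels of episode $t$ depend only on the instance, the transcript through episode $t$, and independent randomness.

\begin{definition}[Robustness]
An algorithm $\algo$ is $g$-robust with sample complexity $C=C(\epsilon,\delta)$ if, on every instance under consideration and under every $g$-admissible rule, it outputs an $\epsilon$-optimal policy after $C$ episodes with probability at least $1-\delta$.
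\end{definition}

This is the notion of \citet{wang} with the dependence on history made explicit. P2R needs that dependence too, since its labels come from a data-dependent confidence set. We assume $0<g\le H$.

Let $Z_m(x)$ be the result of comparing $x$ with $x_0$ a total of $m$ times, clipping the frequency of wins to $[\sigma(-H),\sigma(H)]$, and applying $\sigma^{-1}$. Since $\sigma^{-1}$ is $1/\alpha$-Lipschitz,
\begin{equation}\label{eq:measure}
\E\big[(Z_m(x)-f^\star(x))^2\big]\le\frac1{4\alpha^2m},\qquad
\pP\big(|Z_m(x)-f^\star(x)|>a\big)\le2e^{-2m\alpha^2a^2}.
\end{equation}
We write $\Meas(x,a,\delta')$ for a fresh copy of $Z_m(x)$ with $m=\lceil\ln(2/\delta')/(2\alpha^2a^2)\rceil$. It is \emph{accurate} if its error is at most $a$. As $2H\alpha\le1$, it costs $O(\ln(2/\delta')/(\alpha^2a^2))$ comparisons whenever $a\le2H$.

\subsection{Function approximation}

\begin{definition}[Eluder dimension; \citealp{russo}]
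$\dE(\cF,\gamma)$ is the largest $m$ for which there are $\gamma'\ge\gamma$, items $x_1,\dots,x_m$ and pairs $f_i,f_i'\in\cF$ such that, for all $i$,
\[
\textstyle|(f_i-f_i')(x_i)|\ge\gamma'\quad\text{and}\quad\sum_{j<i}(f_i-f_i')(x_j)^2\le\gamma'^2 .
\]
\end{definition}

\begin{definition}[Star number; \citealp{foster}]
$\sn(\gamma)$ is the largest $m$ for which there are $\gamma'\ge\gamma$, items $x_1,\dots,x_m$, a center $f_0\in\cF$ and $f_1,\dots,f_m\in\cF$ such that, for all $i$,
\[
\textstyle|(f_i-f_0)(x_i)|>\gamma'\quad\text{and}\quad\sum_{j\ne i}(f_i-f_0)(x_j)^2\le\gamma'^2 .
\]
\end{definition}

A \emph{$\gamma$-cover} is a set of functions $\cX\to[-H,H]$ that approximates every $f\in\cF$ within $\gamma$ in the supremum norm. Let $N(\gamma)$ be the smallest size of such a cover, and let $L(\gamma)=1+\lfloor\log_2N(\gamma)\rfloor$ be the \emph{entropy}. The following relations are essentially those of \citet{foster} and \citet{hanneke}. Appendix~\ref{app:dim} has a proof.

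\begin{lemma}\label{lem:dim}
If $d=\dE(\cF,\gamma)$, then $\sn(\gamma)\le d$ and $L(\gamma)\le1+d\log_2(1+2H\sqrt d/\gamma)$.
\end{lemma}

The notation $\tO$ hides factors polylogarithmic in $C$, $H$, $1/g$, $1/\delta$ and the other parameters of the bound.

\section{Utility-based RLHF with Rollback}

We first reduce RLHF to labeling a short sequence of pools that is fixed in advance. We then solve that problem for general classes and for convex classes.

\subsection{A speculative preference-to-reward interface}

\begin{definition}[Labeler]\label{def:labeler}
A labeler receives pools of items one at a time. After each pool it may compare items seen so far with $x_0$, and it returns an estimate $\hat f(x)$ for every $x$ in that pool. It is a $(K,n,\kappa,\delta)$-labeler of cost $Q$ if the following holds for every $f^\star\in\cF$ and every \emph{fixed} sequence of at most $K$ pools with at most $n$ items in total. With probability at least $1-\delta$, all estimates are within $\kappa$ of $f^\star$ and at most $Q$ comparisons are made.
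\end{definition}

For an overhead $\eta\in[0,1]$, set
\begin{equation}\label{eq:params}
\begin{gathered}
M=L(g/4),\qquad b=\lfloor\eta C/M\rfloor,\qquad K=M+\lceil C/(b+1)\rceil,\\
n=H(2C+M),\qquad\Lambda=\lceil\log_2n\rceil,\qquad\kappa=g/(16\Lambda).
\end{gathered}
\end{equation}
A \emph{random threshold} is $U=3g/4-4\kappa G$, where $G\in\{0,\dots,\Lambda\}$ satisfies $\pP(G\ge j)=2^{-j}$ for $0\le j\le\Lambda$. Note that $U\in[g/2,3g/4]$.

\begin{algorithm}[t]
\caption{Speculative P2R}\label{alg:main}
\begin{algorithmic}[1]
\STATE $V\gets$ a smallest $(g/4)$-cover of $\cF$; \ $t\gets1$
\WHILE{$t\le C$}
\STATE $h\gets$ pointwise median of $V$; \ $t'\gets\min\{t+b,C\}$\label{line:start}
\STATE Run $\algo$ through the \emph{block} of episodes $t,\dots,t'$, reusing episode $t$ if an alarm retained it. Give each new item $x$ the label $h(x)$. Give a repeated item its earlier label in the current transcript.
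\STATE Send the items of the block to the labeler as one pool, and receive $\hat f$
\FOR{each item $x$ of the block, in order}
\STATE Draw a fresh random threshold $U$
\IF{$|\hat f(x)-h(x)|>U-2\kappa$ \ (\emph{screen})}
\STATE $z\gets\Meas(x,\kappa,\delta/(3n))$
\IF{$|z-h(x)|>U$ \ (\emph{alarm})}
\STATE $V\gets\{v\in V:|v(x)-z|\le g/2\}$; abort if $V=\emptyset$
\STATE $t\gets$ index of the episode being checked. Retain that episode and discard all later ones.
\STATE Restore $\algo$ to its state just before it received the labels of episode $t$; go to line~\ref{line:start}
\ENDIF
\ENDIF
\ENDFOR
\STATE $t\gets t'+1$
\ENDWHILE
\STATE Return the output of $\algo$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} runs $\algo$ for $b+1$ episodes on guessed labels and then checks them. Each alarm halves the set $V$ of candidate rewards and wastes at most $b$ episodes. The interface saves and restores the state of $\algo$. It needs no simulator of the MDP, and discarded episodes count toward its sample complexity.

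\paragraph{Theoretical analysis.}
Our main result is the following.

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{asp:real} and~\ref{asp:link} hold and $\algo$ is $g$-robust with sample complexity $C=C(\epsilon,\delta)$. Let $\kappa$ be as in \eqref{eq:params}. With a suitable labeler, Algorithm~\ref{alg:main} has either of the following guarantees with probability at least $1-2\delta$.
\begin{enumerate}
\item[(a)] Let $\eta\in(0,1]$, $\sn=\max\{1,\sn(\kappa)\}$ and $\rho=\kappa/(48\sqrt{\sn})$. The algorithm returns an $\epsilon$-optimal policy using at most $(1+\eta)C$ episodes and
\[
\tO\bigg(\frac{\sn}{\alpha^2g^2}\Big(L(\rho)+\frac{L(g/4)}{\eta}\Big)\bigg)\le\tO\bigg(\frac{\sn\,L(\rho)}{\eta\,\alpha^2g^2}\bigg)\quad\text{comparisons.}
\]
\item[(b)] Let $\eta=0$ and $d=\max\{1,\dE({\rm conv}(\cF),\kappa)\}$, where ${\rm conv}(\cF)=\cF$ if $\cR$ is convex. The algorithm returns an $\epsilon$-optimal policy using $C$ episodes and $\tO(d/(\alpha^2g^2))$ comparisons.
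\end{enumerate}
\end{theorem}

The theorem follows from three statements, proved in Appendices~\ref{app:interface} and~\ref{app:labelers}.

\begin{proposition}[Reduction to fixed pools]\label{prop:interface}
Let $\algo$ be as in Theorem~\ref{thm:main}. Given a $(K,n,\kappa,\delta/3)$-labeler of cost $Q$, Algorithm~\ref{alg:main} executes at most $(1+\eta)C$ episodes. With probability at least $1-2\delta$, it returns an $\epsilon$-optimal policy after at most $Q+\tO(M/(\alpha^2\kappa^2))$ comparisons.
\end{proposition}

\begin{lemma}[General labeler]\label{lem:general}
With $\sn,\rho$ as in Theorem~\ref{thm:main}(a), there is a $(K,n,\kappa,\delta)$-labeler of cost $\tO(\sn(K+L(\rho))/(\alpha^2\kappa^2))$.
\end{lemma}

\begin{lemma}[Convex labeler]\label{lem:convex}
With $d$ as in Theorem~\ref{thm:main}(b), there is a $(K,n,\kappa,\delta)$-labeler of cost $\tO(d/(\alpha^2\kappa^2))$, independent of $K$.
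\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $1/\kappa=\tO(1/g)$. For (a), $b+1>\eta C/M$ gives $K\le3M/\eta$. Combine Proposition~\ref{prop:interface} with Lemma~\ref{lem:general}. For (b), Lemma~\ref{lem:dim} gives $M=\tO(d)$. Combine Proposition~\ref{prop:interface} with Lemma~\ref{lem:convex}.
\end{proof}

The idea behind Proposition~\ref{prop:interface} is to compare Algorithm~\ref{alg:main} with a version that omits the screen and measures every item. In that version an alarm never depends on later episodes, so rollback causes no bias. Its pools also do not depend on the labeler's noise, which is why a guarantee for fixed pools suffices. When all estimates are accurate, the screen skips only measurements that would not raise an alarm, so the two versions coincide. Finally, the geometric threshold ensures that measurements which pass the screen are not much more numerous than alarms.

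\paragraph{Comparison with P2R.}
Suppose $\dE(\overline\cR,\gamma)\le D\,{\rm polylog}(H/\gamma)$ at small scales, as for the usual parametric classes. By Lemma~\ref{lem:dim}, part (a) with constant $\eta$ is then at most $\tO(D^2/(\alpha^2g^2))$, which recovers \eqref{eq:p2r}. If $\cR$ is convex, part (b) saves a factor $D$. Our bounds do carry factors of $\log C$, and they use scales finer than $g/2$. For classes whose complexity grows quickly as the scale shrinks, \eqref{eq:p2r} can therefore still be the smaller bound. We make no claim of computational efficiency.

\subsection{Instantiations}

\begin{example}[Unknown utility of a known score]
Let $\phi:\cX\to[B]$ be a known surjective score with $B\ge2$, such as the profit earned along a trajectory. Let $\cR$ consist of all $u\circ\phi$ with $u:[B]\to[0,H]$ nondecreasing. This models an evaluator whose attitude to risk is unknown. The number $B$ is exponential in the bit length of the score.
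\end{example}

\begin{proposition}\label{prop:monotone}
For this class and $\gamma\le H$, we have $\dE(\overline\cR,\gamma)\ge B$, $\sn(\gamma)=O(H/\gamma)$ and $L(\gamma)=O((H/\gamma)\log B)$. Thus the query bound \eqref{eq:p2r} is at least $B^2/(\alpha^2g^2)$, while Theorem~\ref{thm:main}(a) gives $\tO\big((H/g)^{5/2}\log B/(\eta\alpha^2g^2)\big)$.
\end{proposition}

\begin{example}[Tabular and linear rewards]
With $S$ states, $A$ actions and $(s,a)$ preferences, $d=O(SA)$. For an $\Omega(\epsilon/H)$-robust algorithm, part (b) lowers the query bound from $\tO(H^2S^2A^2/(\alpha^2\epsilon^2))$ to $\tO(H^2SA/(\alpha^2\epsilon^2))$. For bounded linear trajectory rewards in dimension $D$, we have $d=\tO(D)$ \citep{russo}. The version of OMLE in \citet{wang} has $g=\widetilde\Omega(\epsilon/\sqrt D)$, and its query bound falls from $\tO(D^3/(\alpha^2\epsilon^2))$ to $\tO(D^2/(\alpha^2\epsilon^2))$. In both cases the number of episodes is unchanged.
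\end{example}

\section{Lower Bounds}\label{sec:lower}

In this section $0<\alpha\le1/4$, $0<\epsilon\le1/32$, $H\le2$ and $\sigma(y)=1/2+\alpha y$. Items are trajectories, and rewards lie in $[0,1]$. The reference item is given for free and has reward zero under every $r\in\cR$, so $\cF=\cR$.

A \emph{learner} for a family of instances knows the family, executes arbitrary policies, and may compare any two available items. It makes at most $Q$ comparisons and must output an $\epsilon$-optimal policy with probability at least $0.99$ on every instance. Theorem~\ref{thm:main} with $\delta=1/200$ gives such a learner if we stop it at its query bound. Proofs are in Appendix~\ref{app:lower}.

\subsection{The trade-off between episodes and comparisons}

\begin{theorem}\label{thm:tradeoff}
Let $k,m\ge1$ be integers and let $B$ be a positive multiple of $8$. There is a family of instances with $|\cR|=B^m$ and star number at most $34(k+1)$ at every scale, which has an $\epsilon$-robust algorithm with sample complexity $C=2mB$. For every $\eta\in[0,10^{-3}]$, every learner for this family that uses at most $(1+\eta)C$ episodes has
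\[
Q=\Omega\Big(\frac{\min\{C,\ km/\eta\}}{\alpha^2\epsilon^2}\Big).
\]
\end{theorem}

Here $km/0=\infty$. Both branches are attained up to logarithmic factors: the first by measuring every item, and the second by Theorem~\ref{thm:main}(a). Take $k=m=1$. With $C$ episodes, every learner needs $\Omega(C/(\alpha^2\epsilon^2))$ comparisons. With $1.001\,C$ episodes, ${\rm polylog}(C/\epsilon)/(\alpha^2\epsilon^2)$ suffice. So the extra episodes in part (a) are necessary, and no sharper analysis of P2R could give its query bound.

\subsection{Unlimited episodes}

\begin{theorem}\label{thm:product}
Let $m\ge1$ and $s\ge\max\{m,16\}$ be integers. There is a family of contextual bandits with $\log|\cR|=\tO(m)$ and eluder dimension $\tO(s)$ at every scale, which has an $\epsilon$-robust algorithm with $C(\epsilon,1/200)={\rm poly}(s/(\alpha\epsilon))$. Every learner for this family has $Q=\Omega(sm/(\alpha^2\epsilon^2))$, however many episodes it uses. Here $\tO$ hides powers of $\log(s/(\alpha\epsilon))$.
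\end{theorem}

By Lemma~\ref{lem:dim}, this shows that part (a) is also tight for constant $\eta$. With $m=s$, it shows that $d^2$ is the correct power of the eluder dimension for general classes. In particular, the convex hull cannot be dropped from part (b).

\begin{remark}
Part (b) is tight by the usual bandit argument. Take $D\ge8$ arms with arbitrary rewards in $[0,1]$, so that $d=O(D)$. Pulling each arm once is $(\epsilon/2)$-robust. When all rewards are zero, some arm appears in at most $8Q/D$ comparisons in expectation and is the most likely action of the output with probability at most $1/2$. Raising its reward to $8\epsilon$ must raise that probability to $0.99$. The KL divergence between the two laws is $O(Q\alpha^2\epsilon^2/D)$, so $Q=\Omega(D/(\alpha^2\epsilon^2))$.
\end{remark}

\section{Conclusion}

A small fraction of extra episodes changes which property of the reward class determines the cost of human feedback. The squared eluder dimension gives way to the star number times the entropy, divided by the overhead. This trade-off is optimal in the worst case up to logarithmic factors. Two questions remain.
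\begin{enumerate}
\item Our interface takes medians over a cover. Can it be implemented with a regression oracle at the same query cost?
\item Our lower bounds use a linear link. For the logistic link, what is the optimal trade-off in terms of local slopes?
\end{enumerate}

\appendix

\section{Properties of the Complexity Measures}\label{app:dim}

\begin{proof}[Proof of Lemma~\ref{lem:dim}]
A star is an eluder sequence with $f_i'=f_0$, so $\sn(\gamma)\le d$. If $d=0$, any member of $\cF$ is a $\gamma$-cover. Otherwise, partition $[-H,H]$ into $\lceil2H\sqrt d/\gamma\rceil$ intervals of length at most $\gamma/\sqrt d$, and build a tree of subclasses with root $\cF$. Whenever two members of a node differ by more than $\gamma$ at some $x$, split the node according to the interval containing $f(x)$.

Two members of a node of depth at most $d$ have total squared difference at most $\gamma^2$ on the items used above that node. A branch with $d+1$ splits would therefore give an eluder sequence of length $d+1$. So the depth is at most $d$, and one function from each leaf gives a $\gamma$-cover of the required size.
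\end{proof}

For a finite nonempty set $P$ of items, write $\|f\|_P^2=|P|^{-1}\sum_{x\in P}f(x)^2$. \citet{foster} showed that the star number controls disagreement regions. We need the following linear form of that fact.

\begin{lemma}\label{lem:dis}
Let $f_0\in\cF$ and $\beta,\gamma>0$. Let $D$ be the set of $x\in P$ for which some $f_x\in\cF$ has $\|f_x-f_0\|_P\le\beta$ and $|f_x(x)-f_0(x)|>\gamma$. Then $|D|/|P|\le4\sn(\gamma)\beta^2/\gamma^2$.
\end{lemma}
\begin{proof}
Suppose $p=|D|/|P|>0$, and let $m=1+\lfloor p\gamma^2/(2\beta^2)\rfloor$. Draw $x_1,\dots,x_m$ independently and uniformly from $D$. For each $i$,
\[
\textstyle\E\sum_{j\ne i}(f_{x_i}-f_0)(x_j)^2\le(m-1)\beta^2/p\le\gamma^2/2 .
\]
By Markov's inequality, the sum is at most $\gamma^2$ with probability at least $1/2$. Hence for some outcome this holds for at least $m/2$ indices. These indices form a star, so $\sn(\gamma)\ge m/2\ge p\gamma^2/(4\beta^2)$.
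\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:monotone}]
Items $x_i$ of score $i$, with $f_i=H\one[\phi\ge i]$ and $f_i'=0$, form an eluder sequence of length $B$.

Now take a star at scale $\gamma'\ge\gamma$. List the items with $f_i(x_i)>f_0(x_i)+\gamma'$ in order of score. If $x_i$ has four successors in the list, one of them, say $x_j$, satisfies $|(f_i-f_0)(x_j)|\le\gamma'/2$. By monotonicity,
\[
f_0(x_{i+4})\ge f_0(x_j)\ge f_i(x_j)-\gamma'/2\ge f_i(x_i)-\gamma'/2>f_0(x_i)+\gamma/2 .
\]
As $f_0$ varies by at most $H$, the list has $O(H/\gamma)$ items. Downward deviations are symmetric.

Finally, a monotone function rounded to a grid of width $\gamma$ is determined by the scores at which it first reaches each of $O(H/\gamma)$ levels. This bounds $L(\gamma)$. Substituting gives $\sn=\tO(H/g)$ and $L(\rho)=\tO((H/g)^{3/2}\log B)$.
\end{proof}

\section{Proof of Proposition~\ref{prop:interface}}\label{app:interface}

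We use the following \emph{halving property} here and in Appendix~\ref{app:labelers}. Let $h$ be a pointwise median of a finite set $V$. If $h(x)$ lies outside an interval $I$, then at most half of the $v\in V$ have $v(x)\in I$, since all those values lie strictly on one side of $h(x)$.

\paragraph{Step 1: deterministic bounds.}
At an alarm, $|z-h(x)|>U\ge g/2$, so at least half of $V$ is removed. Initially $|V|<2^M$, so there are at most $M$ alarms. Each discards at most $b$ episodes. The number of executed episodes is thus at most $C+Mb\le(1+\eta)C$.

A block without an alarm advances $t$ by $b+1$ or ends the run. Hence there are at most $K$ blocks. Blocks without an alarm have total length at most $C$, and the others have total length at most $M(b+1)\le C+M$. The pools therefore contain at most $n$ items in total, counted with multiplicity. These bounds hold with or without the screen.

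\paragraph{Step 2: three coupled processes.}
The \emph{real} process is Algorithm~\ref{alg:main}. The \emph{eager} process omits the screen and measures every item that it checks. It still runs the labeler but ignores the answers. The \emph{sequential} process is the eager process with blocks of one episode and no labeler.

We drive all three by the same independent seeds. Let $a$ denote the number of alarms so far.
\begin{itemize}
\item The seed $\omega_{a,t}$ holds the randomness of $\algo$ and the MDP used between the delivery of the labels of episode $t-1$ and the end of episode $t$. The seed $\omega_{a,C+1}$ is used for the output.
\item The seed $\xi_{a,t,i}$ holds the threshold and the independent measurement noise for the $i$-th item of episode $t$.
\item The seed $\zeta$ holds the labeler's coins and the noise in its comparisons.
\end{itemize}
While $a$ is fixed, each episode is generated at most once and checked at most once. So no seed is reused, and each process has its intended law.

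The eager and sequential processes make the same measurements and have the same output. Indeed, suppose their states agree at the start or just after an alarm. Until the next alarm, $h$ is fixed. Both processes then generate successive episodes from the same seeds and labels, and check the same items in the same order with the same seeds. Their next alarm, if any, is at the same item. The eager process discards whatever it generated beyond that episode, so the states agree again.

Let $E_1$ be the event that all these measurements are accurate. There are at most $n$ of them, and each uses fresh noise. Thus $\pP(E_1)\ge1-\delta/3$.

\paragraph{Step 3: the sequential process is correct.}
Fix $v^\star$ in the initial cover with $\|v^\star-f^\star\|_\infty\le g/4$. An accurate measurement satisfies $|v^\star(x)-z|\le g/4+\kappa\le g/2$. So while measurements are accurate, $v^\star$ stays in $V$ and there is no abort.

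The process moves past an episode only when all its items pass a check with no alarm. If the measurements are accurate, each such item has $|h(x)-f^\star(x)|\le U+\kappa\le g$. Reused labels are within $g$ by induction.

The final labels of episode $t$ depend only on the transcript through episode $t$ and on $\xi$. Episode $t+1$ is then generated from a fresh seed. Hence the retained transcript is an ordinary run of $\algo$ under a labeling rule. Modify this rule so that, from the first inaccurate measurement on, it never aborts and labels new items by $f^\star$. The modified rule is $g$-admissible and agrees with the original on $E_1$. Therefore
\begin{equation}\label{eq:correct}
\pP(E_1\text{ holds and the eager output is not $\epsilon$-optimal})\le\delta .
\end{equation}

\paragraph{Step 4: the real process follows the eager one.}
The eager pools are functions of $(\omega,\xi)$, so they are independent of $\zeta$. Condition on $(\omega,\xi)$ and apply Definition~\ref{def:labeler}. With probability at least $1-\delta/3$, the labeler in the eager process is always within $\kappa$ and makes at most $Q$ comparisons. Call this event $E_2$.

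On $E_1\cap E_2$, every eager check has $|z-\hat f(x)|\le2\kappa$. Suppose the real and eager processes agree up to a given check. If the screen passes, both obtain the same $z$ and act identically. Otherwise
\[
|z-h(x)|\le|\hat f(x)-h(x)|+2\kappa\le U,
\]
so neither raises an alarm. By induction they agree throughout. Moreover, the real process measures only at checks where $|z-h(x)|>U-4\kappa$.

\paragraph{Step 5: few measurements pass the screen.}
For the $i$-th eager check, let
\[
A_i=\one[|z-h(x)|>U],\qquad B_i=\one[|z-h(x)|>U-4\kappa].
\]
Set both to zero after the process ends. Condition on the past and on $x$ and $z$. There is then an integer $j$ such that $A_i=\one[G\ge j]$ and $B_i=\one[G\ge j-1]$. By the law of $G$, their conditional means $p$ and $q$ satisfy $q\le2p+2^{-\Lambda}\le2p+1/n$. Since $A_i\le B_i$, the conditional mean of $(3/2)^{B_i}3^{-A_i}$ is
\[
1+\frac{q-p}{2}-\frac p2\le1+\frac1{2n}.
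\]
Iterating over $i\le n$ gives $\E[(3/2)^{\sum B_i}3^{-\sum A_i}]\le e^{1/2}<2$. Since $\sum A_i\le M$, Markov's inequality shows that the event
\[
\textstyle E_3=\{\sum_iB_i\le3M+3\ln(6/\delta)\}
\]
has probability at least $1-\delta/3$.

On $E_1\cap E_2\cap E_3$, the real process has the eager output and makes at most
\[
Q+O\Big(\frac{(M+\ln(6/\delta))\ln(6n/\delta)}{\alpha^2\kappa^2}\Big)
\]
comparisons. A union bound with \eqref{eq:correct} completes the proof. \qed

\section{Proofs for the Labelers}\label{app:labelers}

\subsection{Proof of Lemma~\ref{lem:general}}

The labeler repeats one test. A failed test halves a set of candidate rewards, and a passed test halves the unlabeled part of the pool. Because the candidates are shared across pools, $K$ and $L(\rho)$ add in the cost.

Let $\nu=\kappa/(6\sqrt\sn)$ and $a_j=2^{j-1}\nu$, so that $\rho=a_0/4$. Let $J$ be the least positive integer with $a_J>2H$. Set
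\[
T=K(1+\lceil\log_2n\rceil)+L(\rho),\qquad m_j=\lceil2J4^j\ln(2T/\delta)\rceil,\qquad\delta'=\frac{\delta}{2T\sum_{j<J}m_j}.
\]

\paragraph{The labeler.}
Initialize $W$, once, as a smallest $\rho$-cover. Let $P$ be the set of unlabeled items of the current pool. While $P\ne\emptyset$, let $h$ be the pointwise median of $W$ and run the following test. For each $j=0,\dots,J-1$, draw $m_j$ independent uniform items $x\in P$, and take $z=\Meas(x,a_j/4,\delta')$ for each.
\begin{itemize}
\item The test \emph{fails} if some $(j,x,z)$ has $|z-h(x)|>a_j/2$. Take one such triple and set $W\gets\{v\in W:|v(x)-z|\le a_j/2\}$.
\item Otherwise it \emph{passes}. Choose $f_0\in\cF$ with $\|f_0-h\|_P\le\nu$. Let $D$ be the set in Lemma~\ref{lem:dis} with $\beta=2\nu$ and $\gamma=\kappa$. Output $\hat f=f_0$ on $P\setminus D$, and set $P\gets D$.
\end{itemize}
If $W$ becomes empty, no $f_0$ exists, or more than $T$ tests would be needed, the labeler stops querying and outputs zeros from then on.

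\paragraph{The test detects large errors.}
Let $p_j$ be the fraction of $P$ on which $|h-f^\star|\ge a_j$. Since $|h-f^\star|<a_J$ everywhere and $a_{j+1}^2=4^j\nu^2$,
\[
\textstyle\|h-f^\star\|_P^2\le\nu^2/4+\nu^2\sum_{j<J}4^jp_j .
\]
If $\|h-f^\star\|_P>\nu$, some $j$ therefore has $p_j>3/(4J4^j)$. The sample at scale $j$ then contains an item with $|h-f^\star|\ge a_j$, except with probability $e^{-m_jp_j}\le\delta/(2T)$. An accurate measurement of that item makes the test fail.

By a union bound, with probability at least $1-\delta$, all measurements are accurate and every passed test has $\|h-f^\star\|_P\le\nu$. Assume this event.

\paragraph{Correctness.}
Fix $v^\star$ in the initial cover within $\rho$ of $f^\star$. It survives every update, since $\rho+a_j/4\le a_j/2$. By the halving property, fewer than $L(\rho)$ tests fail.

At a passed test, $f^\star$ is a valid choice of $f_0$, so a choice exists. Any choice has $\|f^\star-f_0\|_P\le2\nu$. By the definition of $D$, this gives $|f_0-f^\star|\le\kappa$ on $P\setminus D$. Lemma~\ref{lem:dis} gives
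\[
|D|/|P|\le16\sn\nu^2/\kappa^2=4/9 .
\]
Each pool thus needs at most $1+\lceil\log_2n\rceil$ passed tests. Hence $T$ tests suffice, the labeler never stops early, and all its estimates are within $\kappa$.

\paragraph{Cost.}
One test uses
\[
\sum_{j<J}m_j\cdot O\Big(\frac{\ln(2/\delta')}{\alpha^24^j\nu^2}\Big)=O\Big(\frac{J^2\ln(2T/\delta)\ln(2/\delta')}{\alpha^2\nu^2}\Big)=\tO\Big(\frac{\sn}{\alpha^2\kappa^2}\Big)
\]
comparisons. Multiplying by $T$ proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:convex}}

A labeler for ${\rm conv}(\cF)$ is also one for $\cF$, so assume that $\cF$ is convex.

\paragraph{Measurements with small bias.}
Let $J=\lceil\log_4d\rceil$, $m=\lceil16(1+9J)/(\alpha^2\kappa^2)\rceil$ and $v=1/(4\alpha^2m)$. Define
\[
Y(x)=Z_m(x)+\sum_{j=1}^J4^jI_j\big(Z_{m4^j}(x)-Z_{m4^{j-1}}(x)\big),\qquad I_j\sim{\rm Ber}(4^{-j}).
\]
All the $I_j$ and all occurrences of $Z$ are independent. The $j$-th difference is evaluated only if $I_j=1$. The means telescope to $\E Z_{m4^J}(x)$. By \eqref{eq:measure}, the $j$-th summand has second moment at most $4^j(2^{-j}+2^{1-j})^2v=9v$. Hence
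\begin{equation}\label{eq:debias}
|\E Y(x)-f^\star(x)|\le2^{-J}\sqrt v\le\frac{\kappa}{8\sqrt d},\qquad{\rm Var}\,Y(x)\le(1+9J)v\le\frac{\kappa^2}{64}.
\end{equation}

\paragraph{The labeler.}
Let $R=\lceil8\ln(2n/\delta)\rceil$. Maintain a list $S$ of items, initially empty, and write $u_S$ for the vector of values of $u$ on $S$. Process items one at a time. Given $x$, if some $u\in\cF-\cF$ has $\|u_S\|_2\le\kappa$ and $|u(x)|>\kappa$, append $x$ to $S$ and draw independent copies $Y^{(1)}(x),\dots,Y^{(R)}(x)$. The list is an eluder sequence, so $|S|\le d$.

Whether or not $x$ was appended, $\|u_S\|_2\le\kappa$ now implies $|u(x)|\le\kappa$ for $u\in\cF-\cF$. This set is convex and contains zero. If $\|u_S\|_2>\kappa$, scaling $u$ by $\kappa/\|u_S\|_2$ therefore gives $|u(x)|\le\|u_S\|_2$. In either case,
\[
\min_{\|w\|_2\le1}\big(u(x)-\langle w,u_S\rangle\big)=u(x)-\|u_S\|_2\le\kappa .
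\]
Apply the minimax theorem to the unit ball and the closure of $\{(u(x),u_S):u\in\cF-\cF\}$. Both are compact convex sets in finite dimension. We obtain a single $w$ with $\|w\|_2\le1$ such that $u(x)-\langle w,u_S\rangle\le\kappa$ for all $u\in\cF-\cF$. Consequently, there is a constant $c$ with
\[
|f(x)-c-\langle w,f_S\rangle|\le\kappa/2\qquad\text{for all }f\in\cF .
\]
The labeler outputs a median of the $R$ numbers $c+\langle w,Y_S^{(i)}\rangle$.

\paragraph{Correctness and cost.}
For a fixed sequence of pools, $S$, $w$ and $c$ are deterministic. The $R$ numbers are thus independent. By \eqref{eq:debias}, each estimates $f^\star(x)$ with bias at most $\kappa/2+\kappa/8$ and variance at most $\kappa^2/64$. By Chebyshev's inequality, each is within $\kappa$ with probability at least $3/4$. By Hoeffding's inequality, the median fails with probability at most $e^{-R/8}\le\delta/(2n)$. So all estimates are within $\kappa$ with probability at least $1-\delta/2$.

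At most $dR$ copies of $Y$ are drawn. Their cost is a sum of independent terms in $[0,5md]$, with total mean at most $dRm(1+2J)$. By Bernstein's inequality, with probability at least $1-\delta/2$ the cost is $O(dRm(1+J))=\tO(d/(\alpha^2\kappa^2))$. \qed

\section{Proofs of the Lower Bounds}\label{app:lower}

Throughout, let $\Delta=8\epsilon\le1/4$. All comparison probabilities lie in $[1/4,3/4]$, where
\begin{equation}\label{eq:kl}
{\rm KL}({\rm Ber}(p)\,\|\,{\rm Ber}(q))\le6(p-q)^2 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:tradeoff}}

The learner must walk down a tree, one node per episode. Only rewards show where to turn, and a missed turn wastes episodes.

\paragraph{The tree.}
For each word $p\in[B]^\ell$ with $0\le\ell<m$, there is a \emph{spine} $(p,1),\dots,(p,B)$, in which each node is the parent of the next. A path of $2B-j$ \emph{blank} nodes also hangs from $(p,j)$. Its last node has one child, called an \emph{exit} of $p$. The exit is $(pj,1)$ if $\ell+1<m$, and is the leaf $pj\in[B]^m$ otherwise. The root is $(\emptyset,1)$. Every leaf has exactly $C=2mB$ proper ancestors.

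\paragraph{The MDP.}
The horizon is $2$ and actions are numbers in $[0,1]$. The nodes have distinct \emph{passwords} in $[0,1]$, and the initial state displays the password of the root. To \emph{play} a node is to choose its password as the first action. Playing a non-leaf leads to a state displaying its name and the passwords of its children. Playing a leaf $\vartheta$ leads to $(\vartheta,+)$ or $(\vartheta,-)$ with equal probability. Any other action leads to a null state, which supplies the reference item.

An instance consists of the passwords and a parameter $\theta\in[B]^m$. The reward of a trajectory depends only on $\theta$ and on the name in its second state. Null and blank states have reward zero. Order words of equal length lexicographically. For $|p|=\ell$, set
\[
r_\theta(p,j)=\begin{cases}
\Delta\,\one[j\ge\theta_{\ell+1},\ j\equiv\theta_{\ell+1}\bmod k]&\text{if }\theta_{1:\ell}=p,\\
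2\Delta&\text{if }\theta_{1:\ell}<p,\\
3\Delta&\text{if }\theta_{1:\ell}>p.
\end{cases}
\]
For leaves, set $r_\theta(\vartheta,+)=3\Delta+\Delta\one[\vartheta\ge\theta]$ and $r_\theta(\vartheta,-)=3\Delta+\Delta\one[\vartheta\le\theta]$. The leaf $\theta$ has value $4\Delta$, and every other action has value at most $3.5\Delta$. So an $\epsilon$-optimal policy plays the leaf $\theta$ with probability at least $3/4$.

\paragraph{A robust algorithm.}
Walk along the current spine until a label exceeds $\Delta/2$, then follow the blank path from that node, and repeat. With label errors at most $\epsilon$, the turn at level $\ell$ occurs at position $\theta_{\ell+1}$. After $C$ episodes, the algorithm knows the password of the leaf $\theta$ and outputs the policy that plays it.

\paragraph{The star number.}
Consider a star with center $r_\theta$. At any item, two rewards in the class are equal or differ by an amount in $[\Delta,3\Delta]$. The scale of the star is thus below $3\Delta$, and each $f_i$ differs from the center on at most $8$ other items of the star. Join $i$ and $j$ if $f_i$ differs from the center at $x_j$, or $f_j$ does at $x_i$. This graph has average degree at most $16$. By Tur\'an's theorem, some independent set contains at least a $1/17$ fraction of the indices.

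On that independent set, the sets $D_x=\{\theta':r_{\theta'}(x)\ne r_\theta(x)\}$ are nonempty and pairwise incomparable under inclusion. It therefore suffices to cover all nonempty $D_x$ by $2k+2$ chains.

For a leaf state, or a spine node $(p,j)$ with $p$ not a prefix of $\theta$, the set $D_x$ is an initial or final segment of $[B]^m$. These sets form two chains. For $x=(\theta_{1:\ell},j)$, we have $A_\ell\subseteq D_x\subseteq A_{\ell+1}$, where $A_\ell=\{\theta':\theta'_{1:\ell}\ne\theta_{1:\ell}\}$. So such sets from different levels are nested. Within a level, they are nested once we fix $j\bmod k$ and the value $r_\theta(x)\in\{0,\Delta\}$. This gives $2k$ more chains, and the star has size at most $17(2k+2)$.

\paragraph{Most levels waste few episodes.}
Draw $\theta$ uniformly, and draw the passwords independently and uniformly. Almost surely, a password that has not been displayed is neither played nor an atom of the output policy. Thus nodes are played only after their parents, and a successful learner plays all $C$ proper ancestors of the leaf $\theta$.

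Let $W_\ell$ count the played nodes that are off the path to $\theta$ and branch from it on the spine of $\theta_{1:\ell}$. On success, $\sum_\ell W_\ell\le\eta C=2\eta mB$. Put $u=\lfloor200\eta B\rfloor\le B/5$, and let $G_\ell$ be the event that the learner succeeds and $W_\ell\le u$. On success, at most $m/100$ levels have $W_\ell>u$. Hence
\[
\frac1m\sum_{\ell=0}^{m-1}\pP(G_\ell^c)\le0.02 .
\]
For $|p|=\ell$, let $\pP_{pj}$ be the law given $\theta_{1:\ell+1}=pj$. Call $j$ \emph{good for $p$} if $\pP_{pj}(G_\ell)\ge2/3$. Call $p$ \emph{good} if all but at most $B/8$ indices are good for it. Draw $\ell$ uniformly, and then $p\in[B]^\ell$ uniformly. Two applications of Markov's inequality show that $p$ is good with probability at least $1-0.02\cdot3\cdot8>1/2$.

\paragraph{Each possible turn must be checked.}
Fix a good $p$ of length $\ell$, and indices $j\le B/4$ and $j'>B/2$ that are good for it. Then $j+u+1\le j'$. Stop the learner when it first plays $(p,j+u+1)$ or an exit of $p$. Let $E$ be the event that it is stopped by playing $(p,j+u+1)$.

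Under $\pP_{pj}$, the event $E$ forces $W_\ell\ge u+1$, so $\pP_{pj}(E)\le1/3$. Under $\pP_{pj'}$, the event $G_\ell$ implies $E$. Indeed, success requires playing $(p,j+u+1)$, the correct exit lies below that node, and reaching any other exit wastes at least $B>u$ blank nodes. So $\pP_{pj'}(E)\ge2/3$.

Before stopping, every displayed node is outside the subtree of $(p,1)$, is blank, or equals $(p,i)$ with $i\le j+u$. Rewards outside that subtree are determined by $p$. Hence the rewards of all available items are fixed under each of the two laws. They differ, by $\Delta$, only at the nodes $(p,i)$ with
\[
i\in I_j=\{i:\ j\le i\le j+u,\ i\equiv j\bmod k\}.
\]
Transitions do not depend on $\theta$. Let $N_{p,i}$ count the comparisons that involve a trajectory displaying $(p,i)$. Data processing, the chain rule for the stopped transcript, and \eqref{eq:kl} give
\[
\frac{\ln2}{3}={\rm KL}\big({\rm Ber}(\tfrac23)\,\|\,{\rm Ber}(\tfrac13)\big)\le6\alpha^2\Delta^2\sum_{i\in I_j}\E_{pj'}[N_{p,i}].
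\]
There are at least $B/8$ good indices $j\le B/4$, and each $i$ lies in at most $1+u/k$ of the sets $I_j$. Summing over these $j$ gives
\[
\sum_i\E_{pj'}[N_{p,i}]=\Omega\Big(\frac{B}{(1+u/k)\alpha^2\Delta^2}\Big).
\]
For each good $p$, this holds for at least $3B/8$ indices $j'$. Average over $j'$ and $p$, and sum over $\ell$. Since a comparison involves at most two nodes,
\[
2Q\ge\sum_{\ell=0}^{m-1}\E\sum_iN_{\theta_{1:\ell},i}
=\Omega\Big(\frac{mB}{(1+200\eta B/k)\alpha^2\Delta^2}\Big)
=\Omega\Big(\frac{\min\{C,km/\eta\}}{\alpha^2\epsilon^2}\Big).
\]
This proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:product}}

We hide one good action in each state and add a weak random signature to the other actions. The signatures keep the eluder dimension small, but each comparison reveals little about them.

\paragraph{The instances.}
Let $Q_0=sm/(\alpha^2\epsilon^2)$, $B=\lceil4(2Q_0+m)^2\rceil$ and $a=\Delta/\sqrt s\le\Delta/4$. The horizon is $1$, the state is uniform on $[m]$, and the actions are $0,1,\dots,B$. For each $\theta\in\Theta=[B]^m$, fix a signature $c_\theta:[m]\times[B]\to\{0,1\}$, to be chosen below. Set
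\[
r_\theta(j,0)=0,\qquad r_\theta(j,\theta_j)=\Delta,\qquad r_\theta(j,i)=a\,c_\theta(j,i)\quad\text{for }i\notin\{0,\theta_j\}.
\]
Then $\ln|\cR|=m\ln B$. Playing uniform actions in $[B]$ for $\lceil mB\ln(200mB)\rceil$ episodes visits every pair in $[m]\times[B]$ with probability at least $1-1/200$. Choosing the action with the largest label in each state is then optimal, even with label errors of size $\epsilon$. This is the robust algorithm.

\paragraph{Choosing the signatures.}
Let $q=\lceil12s+64\ln|\Theta|\rceil$ and $t=\lceil32\ln(mB)\rceil$. We claim that the signatures can be chosen with the following property. For every set of $q$ points of $[m]\times[B]$ and every forest with $t$ edges on $\Theta$, some edge $\{\theta,\theta'\}$ has $c_\theta\ne c_{\theta'}$ on more than $q/4$ of the points.

Draw all signature bits independently and uniformly. Along the edges of a forest, the vectors $c_\theta\oplus c_{\theta'}$ are independent and uniform. By Hoeffding's inequality, a fixed set and forest violate the property with probability at most $e^{-tq/8}$. There are at most $|\Theta|^{2t}(mB)^q\le e^{tq/16}$ choices, so the claim follows.

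\paragraph{The eluder dimension.}
Suppose there is an eluder sequence of length $2q+4t^2$ at a scale $\gamma'>0$. Necessarily $\gamma'\le\Delta$, and no item with action $0$ appears. No item appears three times, and no unordered pair of functions is the witness three times. In either case, the sum of squares preceding the third occurrence would be at least $2\gamma'^2$.

The first $2q$ positions thus contain $q$ distinct points, and the last $4t^2$ positions use at least $2t^2$ distinct pairs. These pairs contain a forest with $t$ edges, because a graph with no such forest has at most $2(t-1)$ non-isolated vertices.

For each edge of the forest, the squared differences on the $q$ points sum to at most $\Delta^2=sa^2$. Each nonzero difference is at least $a$, so the two rewards differ on at most $s$ of the points. Allowing for the good actions of the two parameters, their signatures differ on at most $s+2m\le q/4$ points. This contradicts the choice of signatures. So the eluder dimension is less than $2q+4t^2=\tO(s)$.

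\paragraph{The number of comparisons.}
We may assume that $Q\le Q_0$ and that the learner holds every item. Let $\hat\theta_j$ be the most likely action of its output in state $j$. Let $E$ be the event that $\hat\theta_j=\theta_j$ in at least $m/2$ states. Outside $E$, the output loses at least $\frac12\cdot\frac12\cdot\frac{3\Delta}4>\epsilon$. So $\pP(E)\ge0.99$, where $\pP$ is the joint law of a uniform $\theta$ and the transcript.

Let $\pP'$ be the corresponding law when $a$ is replaced by zero. Each comparison probability changes by at most $\alpha a$. By \eqref{eq:kl} and the chain rule, ${\rm KL}(\pP\|\pP')\le6Q\alpha^2\Delta^2/s$.

Under $\pP'$, a comparison can be simulated by two probes of the form ``is $\theta_j=i$?'', and the output can be checked with $m$ more. Thus $E$ requires finding $m'=\lceil m/2\rceil$ distinct good actions in $T=2Q+m\le\sqrt B/2$ adaptive probes. Given the past, a probe finds a new good action with probability at most $1/(B-T)$. Hence
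\[
\pP'(E)\le\binom{T}{m'}(B-T)^{-m'}\le\Big(\frac T{B-T}\Big)^{m'}\le B^{-m/4}.
\]
By data processing and $B\ge2^{12}$,
\[
\frac{6Q\alpha^2\Delta^2}{s}\ge\pP(E)\ln\frac1{\pP'(E)}-\ln2\ge0.99\cdot\frac m4\ln B-\ln2\ge m .
\]
Therefore $Q\ge sm/(384\alpha^2\epsilon^2)$. \qed

\end{document}
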